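# How often must wins and losses be combined? A criterion for self-consistent monotonicity of indirect scoring procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chebotarev and Shamis proved that every win-loss combining scoring procedure breaks self-consistent monotonicity on some indivisible profile of incomplete preferences. We embed their class in a family of classes indexed by the sets of win-loss patterns that a procedure may follow. Three results are obtained. First, such a class contains a procedure satisfying the axiom on all indivisible profiles if and only if every alternating pattern is allowed. If one of length $k$ is forbidden, a violation occurs with one judge and any number $n\ge\min(2k+3,k+17)$ of alternatives. Second, for additive procedures and at least $n$ judges, the exact threshold is $n=k+3$. Third, for procedures that use only iterations from a constant vector, we give a stronger necessary condition and a separate sufficient one.

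## 1 Introduction

When preferences are incomplete, a comparison outcome has to be judged together with the strength of the opponent. The axiom of *Self-Consistent Monotonicity* (SCM), due to Chebotarev and Shamis [2,4], asks that better results against stronger opponents earn a higher score, strength being measured by the scores themselves.

The main theorem of [4] states that no *win-loss combining* procedure satisfies SCM on all indivisible profiles. Such a procedure propagates one group of indices through wins and another through losses, and merges them at the end. The procedures of Wei [13], Katz [9] and Daniels [7] are of this kind. The proof uses one profile with seven alternatives, and the authors conclude informally that the scores must also respond to paths whose arrows change direction.

This leaves open how much mixing of wins and losses is needed. One could feed the merged scores into a second round, or into a hundredth. One could also add indices that alternate between wins and losses, like Kleinberg's hub and authority scores [11]. The theorem of [4] covers neither possibility.

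Related work has taken other directions. Self-consistent procedures for complete preferences are characterized by a monotone implicit form in [3], and particular procedures are compared axiomatically in [8]. Csató showed that self-consistency conflicts with independence of irrelevant matches [5] and with order preservation [6]. Impossibility results for a kindred axiom on digraphs are given in [1]. We know of no earlier extension of the theorem on win-loss combining procedures.

In this paper, a class of procedures is specified by the patterns of wins and losses along which information may travel. We determine all the classes for which the impossibility theorem holds: they are those that forbid some alternating pattern. We also find how many alternatives this prohibition needs in order to rule out SCM. The answer is exact for additive procedures with at least as many judges as alternatives, and accurate up to an additive constant in general.

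Two ideas are borrowed. The propagation of ties by successive confrontations comes from the proof in [4]. Sequences of partitions that change by one class at a time come from the study of slow colour refinement by Kiefer and McKay [10]; see also Krebs and Verbitsky [12]. No result of the latter two papers is used.

Sections 2–4 contain the notation, an example and the axiom. Section 5 defines the classes of procedures, and Section 6 proves the criterion. Section 7 deals with the number of alternatives and Section 8 with iterative procedures. Section 9 lists what remains unsettled.

## 2 Notation

Let $J$ be a set of $n$ alternatives compared by $m$ judges. If judge $p$ compares distinct $i$ and $j$, the outcome $a^p_{ij}=1-a^p_{ji}$ is $1$ (a win of $i$), $1/2$ (a draw) or $0$ (a loss of $i$). A judge may skip any pair. The collection of outcomes is a *profile*. A *scoring procedure* assigns a vector $s\in\mathbb R^J$ to each profile in its domain. Our negative results require neither neutrality nor anonymity.

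Let $A=[a_{ij}]$, where $a_{ij}$ is the sum of the defined outcomes $a^p_{ij}$ and $a_{ii}=0$. The $i$th row and column sums of $A$ are $c_i^+$ and $c_i^-$. We put $r=(A-A^\top)\mathbf 1$. A profile is *indivisible* if the digraph with arcs $\{(i,j):a_{ij}>0\}$ is strongly connected.

A *word* is a finite sequence of the letters $w$ (win) and $l$ (loss), and $\varnothing$ is the empty word. A word is *alternating* if no two adjacent letters are equal. Put $A_w=A$, $A_l=A^\top$, and $A_v=A_{v_1}\cdots A_{v_k}$ for $v=v_1\ldots v_k$. Angle brackets denote multisets.

## 3 An Example

Take nine alternatives $i_0,\ldots,i_3,\ j_0,\ldots,j_3,\ h$. Let $i_0$ beat $i_1$, let $i_2$ beat $i_1$ and $i_3$, and let the same hold for the $j$'s. Alternative $h$ beats $i_0,i_2,j_0,j_2$, loses to $i_1,j_1,j_3$, and draws with $i_3$.

Can $i_0$ and $j_0$ be rated equally? Their records differ only in the defeated opponent, so $i_1$ and $j_1$ would have to be rated equally. The same reasoning then equates $i_2$ with $j_2$, and $i_3$ with $j_3$. But $j_3$ did better than $i_3$ against $h$, and otherwise their records are now equivalent.

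Thus a procedure ought to separate $i_0$ from $j_0$. The reason for doing so is reached from them through a win, a loss and another win.

## 4 Self-Consistent Monotonicity

**Self-consistent monotonicity (SCM)** [4]. *Suppose that, after some wins of $i$ and some losses of $j$ are set aside, the remaining comparisons of $i$ and $j$ can be matched one-to-one so that, in each match, the outcome of $i$ is at least that of $j$ and the score of $i$'s opponent is at least that of $j$'s opponent. Then $s_i\ge s_j$. If something was set aside or one of these inequalities is strict, then $s_i>s_j$.*

The weaker axiom in which nothing may be set aside is called *self-consistency* (SC). It has two immediate consequences. Let the comparisons of $i$ and $j$ be matched one-to-one with equal outcomes.

- **(R1)** If matched opponents always have equal scores, then $s_i=s_j$.
- **(R2)** Let $s_i=s_j$. Suppose that in a nonempty set of matches $i$'s opponent has score $\lambda$ and $j$'s opponent has score $\mu$, while in all other matches the opponents have equal scores. Then $\lambda=\mu$.

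All our positive results use one procedure, an iterated form of the familiar Buchholz tie-break. Put $M=A+A^\top$ and
$$\sigma_i=\bigl(r_i,(Mr)_i,(M^2r)_i,\ldots\bigr).$$
The *lexicographic procedure* takes $s_i$ to be the number of $j$ such that $\sigma_j$ is lexicographically smaller than $\sigma_i$. It is neutral and anonymous, and
$$(A_vr)_i=(A_vr)_j\ \text{ for all words } v\quad\Longrightarrow\quad s_i=s_j. \tag{1}$$

**Proposition 1.** *The lexicographic procedure satisfies SCM on all profiles.*

**Proof.** Let $i,j$ satisfy the premise of SCM. The number $r_i$ is the sum of $2a-1$ over the outcomes $a$ of $i$. Hence $r_i>r_j$ if something is set aside or an inequality between outcomes is strict.

Otherwise $r_i=r_j$. The entries of $M$ count comparisons, so the remaining terms of $\sigma_i-\sigma_j$ form the sequence $\sum(\sigma_{i'}-\sigma_{j'})$, summed over the matched opponents $i',j'$. Each summand is lexicographically nonnegative. So is the sum, and it is positive if one summand is. ∎

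## 5 Procedures That Follow Prescribed Patterns

For a vector $x=(x_j)_{j\in J}$ with components in an arbitrary set, the *win-performance* and *loss-performance* of $i$ are, as in [4],
$$W_i(x)=\langle(a_{ij},x_j)\mid j\in J\rangle,\qquad L_i(x)=\langle(a_{ji},x_j)\mid j\in J\rangle .$$
The second entries always exhaust the components of $x$. Thus, to verify $W_i(x)=W_j(x)$ or $L_i(x)=L_j(x)$, it suffices to compare the pairs with nonzero first entry.

**Definition 1.** A *pattern set* is a nonempty set $P$ of words that contains all prefixes of its members. For a fixed profile, a *$P$-system* is a family of vectors $x^u$, indexed by all words, such that $x^u$ is constant for $u\notin P$, and for each $u\in P$ there is a function $F_u$ with
$$x^u_i=F_u\bigl(W_i(x^{uw}),\,L_i(x^{ul})\bigr),\qquad i\in J. \tag{2}$$
The vector $x^\varnothing$ is its *root*. The system is *additive* if each $F_u$ depends only on the totals
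$$\sum_{j:\,x^{uw}_j=\xi}a_{ij}\qquad\text{and}\qquad\sum_{j:\,x^{ul}_j=\xi}a_{ji},$$
regarded as functions of $\xi$.

**Definition 2.** A procedure is *(additive) $P$-combining* if, on each profile, its score vector is the root of an (additive) $P$-system.

As in [4], the functions are arbitrary and may depend on the profile, and the equations need not have a unique solution. Every $F_u$ has access to $c_i^+$ and $c_i^-$. Additivity allows any function of sums such as $\sum_j a_{ij}\varphi(x_j)$, so it holds for the procedures of Wei, Katz and Daniels.

Two constructions will be used repeatedly. First, any family of $P$-systems can be joined into one by forming tuples componentwise, and the root can then be replaced by a function of it. This preserves additivity. Second, if $v\in P$ and $g_i$ is a function of $(c_i^+,c_i^-)$, then $A_vg$ is the root of an additive $P$-system. Indeed, take $x^u=A_{v'}g$ when $v=uv'$, and let all other vectors be constant.

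Recall the class of [4, Definitions 1–4]. There, $s_i$ is a function of the $i$th components of a sequence of win-vectors and loss-vectors. A win-vector $y$ is constant or satisfies $y_i=f(W_i(y'))/g(c_i^+,c_i^-)$, where $y'$ is $y$ itself or a win-vector of the preceding order. Loss-vectors are defined in the same way through $L_i$.

**Proposition 2.** (i) *Every win-loss combining procedure is $P$-combining for $P=\{w^t,l^t:t\ge0\}$.*

(ii) *If the functions in (2) are also given the argument $y_i^\varnothing$, where $(y^u)$ is a $Q$-system, then $x^\varnothing$ is the root of a $PQ$-system, where $PQ=\{uv:u\in P,\ v\in Q\}$.*

**Proof.** (i) For every $t\ge1$, let $x^{w^t}$ be the tuple of all win-vectors involved, including their predecessors, and let $x^{l^t}$ be the corresponding tuple of loss-vectors. Put $x^\varnothing=s$ and let the other vectors be constant. Then (2) holds.

(ii) Attach to a word $v$ the tuple consisting of $x^v$ and all $y^{v'}$ such that $v=uv'$ with $u\in P$. This tuple is constant for $v\notin PQ$. Each of its entries is determined by the performances with respect to the tuples attached to $vw$ and $vl$. ∎

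In particular, consider $q$ successive rounds of win-loss combining, each using the scores of the previous round. They only follow words made of at most $q$ blocks of equal letters, and so omit the alternating words of length $q+1$.

## 6 A Criterion for Self-Consistent Monotonicity

**Theorem 1.** *Let $P$ be a pattern set. A $P$-combining procedure satisfying SCM on all indivisible profiles exists if and only if $P$ contains every alternating word. More precisely:*

(i) *Let $P$ omit an alternating word of length $k$, and let $m\ge1$ and $n\ge\min(2k+3,\,k+17)$. Then there is an indivisible profile with $n$ alternatives and $m$ judges, with no pair compared twice, on which every $P$-combining procedure breaks SC.*

(ii) *If $P$ contains every alternating word, then the lexicographic procedure is $P$-combining.*

**Proof.** For (i), we first isolate the mechanism of Section 3. Consider the following data:

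- a simple bipartite graph with parts $S,T$ and no isolated vertices;
- a set of *marked* vertices;
- a partition $\Pi_0$ of the vertices into *cells*;
- pairs of vertices $(i_0,j_0),\ldots,(i_k,j_k)$.

Let $\Pi_{t+1}$ be obtained from $\Pi_t$ by uniting the classes of $i_t$ and $j_t$. We call these data a *chain of length $k$* if three conditions hold.

(a) Any two vertices of a cell lie in the same part, are both marked or both unmarked, and have equally many neighbours in each cell.

(b) The vertices $i_t,j_t$ lie in $S$ for even $t$ and in $T$ for odd $t$. For $t<k$ they are both marked or both unmarked. Exactly one of $i_k,j_k$ is marked.

(c) The neighbours of $i_t$ can be matched one-to-one with those of $j_t$ so that matched vertices lie in the same class of $\Pi_t$, apart from some *exceptional* matches. For $t=k$ there are none. For $t<k$ there is at least one, and the $\Pi_t$-classes of $i_{t+1}$ and $j_{t+1}$ can be named $C,C'$, in some order, so that each exceptional match pairs a neighbour of $i_t$ in $C$ with a neighbour of $j_t$ in $C'$.

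**Lemma 1.** *If a chain of length $k$ on $N$ vertices exists and $P$ omits an alternating word of length $k$, then the conclusion of (i) holds for all $n>N$ and $m\ge1$.*

**Proof of Lemma 1.** Let $\alpha$ be the omitted word and $\alpha_t$ its prefix of length $t$. Assume that $\alpha$ begins with $w$; in the other case reverse all outcomes below.

Add $n-N$ new alternatives, called *hubs*. Along each edge of the graph, the vertex in $S$ beats the vertex in $T$. Each hub beats the unmarked vertices of $S$, loses to the unmarked vertices of $T$, and draws with the marked vertices. One judge reports all these outcomes. The positive entries of $A$ lead from every hub to all of $S$, from $S$ along the edges to $T$, and from all of $T$ to every hub. Hence the profile is indivisible.

Take any $P$-system. We claim that, for $t=k,k-1,\ldots,0$,
$$x^{\alpha_t}\text{ is constant on each class of }\Pi_{t+1}\text{ lying in the part of }i_t. \tag{3}$$
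For $t=k$ this holds because $\alpha\notin P$.

Let $t<k$. By transitivity, it suffices to consider two vertices $i,j$ of that part which share a cell or form a pair $(i_\tau,j_\tau)$ with $\tau\le t$. By (a)–(c), they have the same outcomes against the hubs, and their neighbours can be matched within classes of $\Pi_{t+2}$. By (3) for $t+1$, the vector $x^{\alpha_{t+1}}$ agrees on matched neighbours.

If $t$ is even, then $\alpha_{t+1}=\alpha_tw$, and we obtain $W_i(x^{\alpha_tw})=W_j(x^{\alpha_tw})$. Columns $i$ and $j$ of $A$ are identical, since only the hubs contribute to them. Hence $L_i(x)=L_j(x)$ for every vector $x$. Therefore $x_i^{\alpha_t}=x_j^{\alpha_t}$, by (2) if $\alpha_t\in P$ and by constancy otherwise. For odd $t$, interchange rows with columns and $w$ with $l$. This proves (3).

Suppose now that $s=x^\varnothing$ obeys SC. By (3), $s$ is constant on the cells in $S$, and $s_{i_0}=s_{j_0}$. By (a) and (R1), it is constant on the cells in $T$. Thus it is constant on the classes of $\Pi_1$.

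If $t<k$ and $s$ is constant on the classes of $\Pi_{t+1}$, then (c) and (R2), applied to $i_t,j_t$, give $s_{i_{t+1}}=s_{j_{t+1}}$. By induction, $s$ is constant on the classes of $\Pi_{k+1}$.

So $i_k$ and $j_k$ are tied, and their comparisons within the graph match with equal outcomes and equally scored opponents. But one of them draws with all hubs, whereas the other beats them all or loses to them all. This contradicts SC and proves Lemma 1.

*A first chain.* Take two disjoint paths $i_0\ldots i_k$ and $j_0\ldots j_k$ with singleton cells, and mark $i_k$. Conditions (a)–(c) are immediate and $N=2k+2$. This proves (i) for $n\ge2k+3$.

*A second chain.* Fix an odd $q\ge3$. We construct a cubic graph with levels $0,\ldots,q+2$, whose cells are the following.

- Level $0$ has cells $X_0,Y_0$, and level $1$ has cells $X_1,Y_1,Z_1$, each of size two.
- For $2\le t\le q$, level $t$ has singleton cells $X_t,Y_t,Z_t$.
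- Level $q+1$ has cells $X_{q+1},Y_{q+1}$, and level $q+2$ has the cell $X_{q+2}$, each of size two.

Thus $N=3q+13$. The edges are specified in Table 1. The pairs of cells $(X_0,Y_1)$, $(Y_0,Y_1)$ and $(Y_{q+1},X_{q+2})$ are joined by perfect matchings. All other adjacent cells are joined completely.

*Table 1. The cells containing the three neighbours of a vertex.*

| Level $t$ | Vertex of $X_t$ | Vertex of $Y_t$ | Vertex of $Z_t$ |
|---|---|---|---|
| $0$ | $X_1,X_1,Y_1$ | $Y_1,Z_1,Z_1$ | |
| $1$ | $X_0,X_0,X_2$ | $X_0,Y_0,Y_2$ | $Y_0,Y_0,Z_2$ |
| $2$ | $X_1,X_1,X_3$ | $Y_1,Y_1,Y_3$ | $Z_1,Z_1,Z_3$ |
| odd, $3\le t<q$ | $X_{t-1},Y_{t+1},Z_{t+1}$ | $Y_{t-1},X_{t+1},Z_{t+1}$ | $Z_{t-1},X_{t+1},Y_{t+1}$ |
| even, $4\le t<q$ | $Y_{t-1},Z_{t-1},X_{t+1}$ | $X_{t-1},Z_{t-1},Y_{t+1}$ | $X_{t-1},Y_{t-1},Z_{t+1}$ |
| $q$ | $X_{q-1},X_{q+1},X_{q+1}$ | $Y_{q-1},Y_{q+1},Y_{q+1}$ | $Z_{q-1},Y_{q+1},Y_{q+1}$ |
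| $q+1$ | $X_q,X_{q+2},X_{q+2}$ | $Y_q,Z_q,X_{q+2}$ | |
| $q+2$ | $X_{q+1},X_{q+1},Y_{q+1}$ | | |

Let $S$ consist of the odd levels and $T$ of the even ones, and mark level $0$. The pairs of the chain are representatives of the following pairs of cells, taken in three passes:
$$
\begin{aligned}
&(Y_t,Z_t), && t=q,q-1,\ldots,1;\\
&(X_t,Y_t), && t=0,1,\ldots,q+1;\\
&(X_t,X_{t+2}), && t=q,q-1,\ldots,0.
\end{aligned}
$$
There are $3q+3$ pairs. Conditions (a) and (b) are clear. We read (c) from the table.

In the first pass, when $(Y_t,Z_t)$ is reached, $Y_\tau$ and $Z_\tau$ have been united for $t<\tau\le q$. For $t\ge2$ the two neighbourhoods then differ only in $Y_{t-1}$ against $Z_{t-1}$. For $t=1$ they differ only in $X_0$ against $Y_0$.

In the second pass, when $(X_t,Y_t)$ is reached, every $Z_\tau$ has been united with $Y_\tau$, and each level below $t$ is one class. For $t\le q$ the neighbourhoods differ only in $X_{t+1}$ against the class of $Y_{t+1}$. For $t=q+1$ they differ only in $X_{q+2}$ against level $q$.

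In the third pass every level lies in one class. When $(X_t,X_{t+2})$ is reached, the levels $t+1,t+3,\ldots$ form a single class. It contains all neighbours of $X_{t+2}$, and all neighbours of $X_t$ except those on level $t-1$. For $t\ge1$ the latter give the exceptional matches. For $t=0$ there are none.

In each case the exceptional matches involve exactly the classes of the next pair. We have thus obtained a chain of length $3q+2$.

If $k\le14$, then $2k+3\le k+17$ and the first chain suffices. For $k>14$, choose an odd $q\ge3$ with $k\le3q+2\le k+5$. Being closed under prefixes, $P$ omits an alternating word of length $3q+2$. Since $N\le k+16$, Lemma 1 completes the proof of (i).

To prove (ii), let $x^\varnothing$ be the vector of lexicographic scores. For a nonempty alternating word $u$, let $x_i^u$ be the $i$th column of $A$ if $u$ ends with $w$, and the $i$th row if $u$ ends with $l$. Let all other vectors be constant.

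If $x$ is the vector of columns, then $x_j=x_{j'}$ implies $a_{ij}=a_{ij'}$. Hence $a_{ij}$ is the only number paired with $x_j$ in $W_i(x)$, and $W_i(x)$ determines row $i$. Likewise, the loss-performance with respect to the vector of rows determines column $i$. This gives (2) for $u\ne\varnothing$.

For $u=\varnothing$, the two performances determine both row $i$ and column $i$. Alternatives with equal rows and equal columns have equal components in every $A_vr$, and hence equal scores by (1). So (2) holds at the root too. Together with Proposition 1, this proves the theorem. ∎

By Proposition 2, the theorem of [4] follows from the case $k=2$, $n=7$. Moreover, $q$ rounds of win-loss combining fail as soon as $n\ge q+18$. In fact, a procedure fails even if it may follow every word except one alternating word and its extensions.

Unequal numbers of comparisons are not the cause of the failure. If the second chain is used with $N-3$ hubs, every alternative takes part in exactly $N$ comparisons.

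## 7 The Number of Alternatives

The next theorem shows that the bound $k+17$ cannot be lowered below $k+3$, and that $k+3$ is the exact value for additive procedures with enough judges.

**Theorem 2.** *Let $\alpha$ be an alternating word of length $k\ge1$.*

(i) *If $\alpha\notin P$, $n\ge k+3$ and $m\ge n$, then there is an indivisible profile with $n$ alternatives and $m$ judges on which every additive $P$-combining procedure breaks SCM.*

(ii) *Let $P_\alpha$ be the set of all words that do not begin with $\alpha$. On the profiles with $n\le k+2$ and any $m$, the lexicographic procedure is additive $P_\alpha$-combining.*

**Proof.** (i) By lengthening $\alpha$, we may assume that $n=k+3$. As before, assume that $\alpha$ begins with $w$, and write $\alpha_t$ for its prefixes. Number the alternatives $0,\ldots,k+2$ and put
$$\beta_{2j}=n-1-j,\qquad \beta_{2j+1}=j+1 .$$
Then $1\le\beta_t\le n-1$ for $0\le t\le k+2$.

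For $0\le t\le k+1$, let the even member of $\{t,t+1\}$ beat the odd one $\beta_t$ times. Call these the *path comparisons*. In addition, let every odd alternative beat every even one once. No pair is compared more than $n$ times, so $m$ judges suffice. Consecutive alternatives have beaten each other, so the profile is indivisible.

Among $0,\ldots,k+1$, each even alternative has $n-1$ path comparisons and each odd one has $n$. Alternative $k+2$ has $\beta_{k+2}$ fewer than alternative $k$.

For $0\le t\le k$, let $E_t$ be the set of alternatives $\tau\le t+2$ with the parity of $t$. In an additive $P$-system, $x^{\alpha_t}$ is constant on $E_t$. This is clear for $t=k$. For $t<k$, the members of $E_t$ have equally many path comparisons, all against members of $E_{t+1}$. They also have identical columns if $t$ is even, and identical rows if $t$ is odd. So the totals of Definition 1 agree, and the claim follows by downward induction. In particular, $s$ is constant on $E_0$.

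Suppose that SCM holds and that $s$ is constant on each of $E_0,\ldots,E_t$. Then $s_t=s_{t+2}$, and all path opponents of $t$ have score $s_{t+1}$. If $t<k$, rule (R2) gives $s_{t+3}=s_{t+1}$, so $s$ is constant on $E_{t+1}$. We thus reach $t=k$. The tied alternatives $k$ and $k+2$ now have equivalent records, except that $k$ has $\beta_{k+2}$ extra wins (for even $k$) or extra losses (for odd $k$). This contradicts SCM.

(ii) Fix a profile. Let $\rho_{-1}=\{J\}$. For $t\ge0$, put two alternatives in the same class of $\rho_t$ if their rows have equal sums over each class of $\rho_{t-1}$, and so do their columns. By induction, $\rho_t$ refines $\rho_{t-1}$.

Let $V_t$ be the space of real vectors constant on the classes of $\rho_t$. Both $A$ and $A^\top$ map $V_{t-1}$ into $V_t$. Moreover, $V_t=V_{t-1}$ exactly when $V_{t-1}$ is invariant under both matrices.

For $|u|<k$, let $x_i^u$ be the class of $i$ in $\rho_{k-1-|u|}$, and let the other vectors be constant. This is an additive $P_\alpha$-system. The vectors $A_vg$ with $v\in P_\alpha$ and $g\in V_0$ are roots of such systems as well. Since systems can be joined, it suffices to prove the following: if $i,j$ share a class of $\rho_{k-1}$ and $s_i\ne s_j$, then one of these vectors $A_vg$ separates them.

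By (1), none of $V_{-1},\ldots,V_{k-1}$ is invariant, since an invariant one would contain every $A_vr$. Hence $V_{-1}\subsetneq\cdots\subsetneq V_k$. This forces $n=k+2$ and $\dim V_t=t+2$.

Choose an orthonormal basis $h_{-1},\ldots,h_k$ with $h_t\in V_t$. For $t\ge0$, the partition $\rho_t$ arises by splitting one class of $\rho_{t-1}$ in two, and $h_t$ is nonzero exactly on that class. In particular, $h_0$ has no zero component, and $h_k$ is proportional to the difference of the $i$th and $j$th unit vectors. It remains to find $v\in P_\alpha$ with
$$h_k^\top A_vh_0\ne0. \tag{4}$$

Put $b_{t\tau}=h_t^\top Ah_\tau$. Then $b_{t\tau}=0$ for $|t-\tau|>1$. For $1\le t\le k$, at least one of $b_{t,t-1}$ and $b_{t-1,t}$ is nonzero, because $V_{t-1}$ is not invariant.

The left side of (4) is a sum of products over index sequences that go from $k$ to $0$ in $|v|$ steps of size at most one. A step from $t$ to $\tau$ contributes $b_{t\tau}$ for the letter $w$ and $b_{\tau t}$ for the letter $l$. For $|v|=k$ there is only one sequence, so some word of length $k$ satisfies (4). We are done unless $\alpha$ is the only such word. In that case exactly one of $b_{t,t-1}$ and $b_{t-1,t}$ is nonzero for each $1\le t\le k$.

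We claim that then $b_{tt}\ne0$ for some $t\ge1$. Otherwise, with $\circ$ denoting the componentwise product, the diagonal of $A$ equals a vector of $V_0$ plus
$$\sum_{t=1}^k(b_{t,t-1}+b_{t-1,t})\;h_t\circ h_{t-1}.$$
Since $h_{t-1}$ is constant on the support of $h_t$, the $t$th summand is a multiple of $h_t$. The first summand is nonzero. So the diagonal of $A$ is nonzero, which is false.

Take the largest $t$ with $b_{tt}\ne0$. Form $v$ from $\alpha$ by inserting, after the first $k-t$ letters, the letter opposite to the next one. Then $v\in P_\alpha$.

A sequence from $k$ to $0$ in $k+1$ steps has $k$ descents and one pause. For its product to be nonzero, the letters at the descents must spell $\alpha$. The pause is therefore among the first $k-t+1$ steps, and so it occurs at an index at least $t$. By maximality it occurs at $t$. Consequently
$$h_k^\top A_vh_0=b_{tt}\,h_k^\top A_\alpha h_0\ne0,$$
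which is (4). ∎

Thus, for $m\ge n\ge4$, an additive procedure satisfying SCM must be allowed both alternating words of length $n-3$, whereas either one of length $n-2$ can be forbidden.

## 8 Iterative Procedures

The proof of Theorem 1(ii) uses a freedom inherited from the infinite-order indices of [4]: any solution of the equations is admitted. Practical indices are usually computed by iteration from a constant vector. For these, the alternating words are not enough.

**Definition 3.** A $P$-system is *finite* if all but finitely many of its vectors are constant. A procedure is *iterative over $P$* if, on each profile, $s_i=H(y_i^1,y_i^2,\ldots)$ for some function $H$ and some roots $y^1,y^2,\ldots$ of finite $P$-systems.

Such a procedure is $P$-combining. Limits and normalizations can be absorbed into $H$.

To a word $u=u_1\ldots u_k$ attach the oriented path on $0,\ldots,k$ whose $t$th arc goes from $t-1$ to $t$ if $u_t=w$, and in the opposite direction otherwise. A word $v$ *traverses* $u$ if some walk from $0$ to $k$ on this path spells $v$, a step along an arc being read as $w$ and a step against it as $l$.

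Let $\bar v$ be the word $v$ read backwards with $w$ and $l$ interchanged, so that $A_{\bar v}=A_v^\top$. Let $\widehat P$ be the smallest set of words containing $P$ and closed under the rule
$$u(v\bar v)^evu'\in\widehat P\ \text{ for infinitely many }e\quad\Longrightarrow\quad uvu'\in\widehat P. \tag{5}$$

**Theorem 3.** *Let $P$ be a pattern set.*

(i) *Suppose that some word of length $k$ is traversed by no word of $P$. Then, for all $n\ge2k+3$ and $m\ge1$, there is an indivisible profile with $n$ alternatives and $m$ judges on which every procedure iterative over $P$ breaks SC.*

(ii) *If $\widehat P$ contains all words, then the lexicographic procedure is iterative over $P$.*

**Proof.** (i) Let $u$ be that word; it is nonempty. Take two copies $i_0\ldots i_k$ and $j_0\ldots j_k$ of its oriented path, with arcs as wins. Add $n-2k-2$ hubs that draw with all these vertices except $i_k$. Let $i_k$ beat the hubs if $u_k=w$, and lose to them otherwise. Then $i_k$ has both a win and a loss, and the profile is indivisible.

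In a finite $P$-system, we have $x^v_{i_t}=x^v_{j_t}$ whenever some walk from $0$ to $t$ spells $v$. This is trivial for $v\notin P$ and for all sufficiently long $v$, and we proceed by downward induction on $|v|$. If $v\in P$, then $t<k$, so both $i_t$ and $j_t$ draw with the hubs. The out-neighbours of $t$ on the path are reached by walks spelling $vw$, and its in-neighbours by walks spelling $vl$. By induction, the performances of $i_t$ and $j_t$ in (2) agree, as required.

It follows that $s_{i_0}=s_{j_0}$. Under SC, rule (R2) gives $s_{i_t}=s_{j_t}$ successively for $t=1,\ldots,k$. The outcomes of $i_k$ and $j_k$ against the hubs now contradict SC.

(ii) Each $A_vr$ with $v\in P$ is the root of a finite $P$-system. Suppose that all these vectors agree at $i$ and $j$. It suffices to show that $s_i=s_j$.

Let $d$ be the difference of the $i$th and $j$th unit vectors, and put $K=\{v:d^\top A_vr=0\}$, so that $P\subseteq K$. Given $u,v,u'$, put $B=A_v$, and let $R_\lambda$ be the spectral projectors of $BB^\top$. The range of $B$ is orthogonal to the kernel of $BB^\top$. Hence, for every $e\ge0$,
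$$d^\top A_u(BB^\top)^eBA_{u'}r=\sum_{\lambda>0}\lambda^e\,d^\top A_uR_\lambda BA_{u'}r .$$
If this vanishes for infinitely many $e$, then all coefficients vanish, since otherwise the largest $\lambda$ with a nonzero coefficient would dominate. So it vanishes for $e=0$. Thus $K$ is closed under rule (5), and therefore contains all words. By (1), $s_i=s_j$. ∎

**Corollary.** *Fix $q\ge1$, and consider procedures defined on all indivisible profiles.*

(i) *Let $P$ consist of the words with at most $q$ pairs of unequal adjacent letters, together with those with at most $q$ pairs of equal adjacent letters. Then every procedure iterative over $P$ breaks SC.*

(ii) *Let $P$ consist of the words with at most $q$ equal letters in succession. Then some procedure iterative over $P$ satisfies SCM if and only if $q\ge2$.*

**Proof.** (i) Along a word that traverses $(wwll)^{q+1}$, the excess of $w$'s over $l$'s passes from $0$ to $2$ and back at least $q+1$ times. Each rise contains $ww$ and each fall contains $ll$. So the word has more than $q$ adjacent pairs of each kind, and Theorem 3(i) applies.

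(ii) No alternating word traverses $ww$, which settles $q=1$. Let $q\ge2$. In an arbitrary word, replace each $w$ by $(wl)^ew$ and each $l$ by $(lw)^el$, with independently chosen exponents $e\ge1$. The result has no three equal letters in succession, so it lies in $P$. Applying (5) to one block at a time shows that the original word lies in $\widehat P$. Now use Theorem 3(ii) and Proposition 1. ∎

Part (i) covers every function of the hub and authority scores of [11], iterated from $\mathbf 1$, together with the win- and loss-scores of Wei and Katz. Part (ii) shows that an iterative procedure never needs to follow more than two wins, or two losses, in succession.

## 9 Concluding Remarks

Theorem 1 makes precise the observation of [4] about paths that change direction, and it determines how far the impossibility theorem extends among the $P$-combining classes. Alternating patterns of every length are indispensable, and no other pattern is.

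Two questions are not settled here. The first concerns the least $n$ from which the omission of an alternating word of length $k$ rules out SCM without additivity. Theorems 1 and 2 place it between $k+3$ and $\min(2k+3,k+17)$. The second concerns iterative procedures: we do not know whether the necessary condition of Theorem 3, that every word be traversed by a word of $P$, is also sufficient.
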